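# Sharp width bounds for the PL\* condition and convergence of gradient descent at linear width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Zhu and Belkin showed that a network with $L$ hidden layers and $n$ training points satisfies the PL\* condition in a ball of radius $R$ around its Gaussian initialization once its width is $\tilde\Omega(nR^{6L+2})$. We determine the correct dependence on the radius. For arbitrary data, width $\tilde O(nR^2)$ suffices, and this is sharp up to a factor $n^{o(1)}$. Our main result is that for typical high-dimensional data the product becomes a sum: width $O(n+R^2)$ suffices at every fixed depth. The PL\* condition then holds up to radius $c\sqrt m$ at width $m$, while a singular point lies within distance $2\sqrt m$. Consequently, gradient descent on all layers, from the standard NTK initialization, fits arbitrary bounded labels at width $O(n)$. For random data we extend the landscape result to ReLU networks, up to logarithmic factors.

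## 1 Introduction

How wide must a network be before gradient descent is guaranteed to fit its training set? Liu, Zhu and Belkin [9] turned this into a question about the loss landscape near the initialization. The aim of this paper is to answer their landscape question with the right exponents.

Fitting $n$ examples means solving $\mathcal F(\mathbf W)=y$, where $\mathcal F_i(\mathbf W)=f(\mathbf W;x_i)$. The square loss $\mathcal L=\frac12\|\mathcal F-y\|^2$ is $\mu$-PL\* on a set if
$$\tfrac12\|\nabla\mathcal L\|^2\ge\mu\mathcal L$$
there. This holds for all label vectors exactly when the tangent kernel $K=D\mathcal F\,D\mathcal F^T$ satisfies $K\succeq\mu I$ on the set.

The main theorem of [9], their Theorem 4, gives this property in the ball $B(\mathbf W_0,R)$ around a Gaussian initialization when
$$m=\tilde\Omega\left(\frac{nR^{6L+2}}{(\lambda_0-\mu\rho^{-2})^2}\right).\tag{1}$$
Here $\lambda_0$ is the least eigenvalue of the initial kernel and $\rho$ bounds the slope of the output activation from below. For labels of order one the relevant radius is about $\sqrt n$, so (1) asks for width $n^{3L+2}$.

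**For arbitrary data the right width is $nR^2$.** Theorem 1 replaces $R^{6L+2}$ by $R^2$. Proposition 2 gives an example in which the resulting product is necessary, up to $n^{o(1)}$.

**For high-dimensional data the product becomes a sum.** Suppose that some fixed entrywise power of the data Gram matrix is well conditioned. This is true for random points on the sphere whenever $n$ is polynomial in the dimension $d$. Our main result, Theorem 2, gives the PL\* condition with constant $\mu$ as soon as
$$m\ge C\,(n+R^2).\tag{2}$$
For $R\ge\sqrt n$ this is optimal up to the constant, on every data set and at every depth. With one hidden layer and spherical data, the threshold is $n/d+R^2$ for all $R\geq1$, up to a factor $\log n$.

**Why a sum is possible.** The usual argument compares the largest change of $D\mathcal F$ with its smallest singular value. We make the comparison separately for each direction $u\in\mathbb R^n$. A first-layer neuron with weights $w$ contributes $g_u(w)=\sum_iu_i\sigma_1(w\cdot x_i)$ in that direction. The derivatives of $g_u$ can be very large, but only when $g_u$ itself is. As a result, a constant fraction of neurons contribute to $u$ and keep doing so after moving a constant distance. Disabling them all requires a displacement of order $\sqrt m$.

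**Linear width implies convergence.** By (2), gradient descent converges exponentially at width $m=O(n)$ (Theorem 3). No layer is frozen or rescaled.

**Relaxing smoothness.** Theorem 2 needs several derivatives of the first activation. For random data, Theorem 4 removes this requirement at a polylogarithmic cost. It covers ReLU, which [9] left open.

### 1.1 Related work

At the initialization alone, the kernel is known to be well conditioned at nearly linear or smaller width [3, 4, 10, 13]. Keeping it so during training has been more expensive. For deep smooth networks, widths of order $n^4$ [6] and $n^3$ [7] suffice. Linear or smaller widths were obtained with specially scaled initializations [4, 11, 12], while the bounds of [11, 12] for LeCun initialization are quadratic or cubic. The recent analysis of Langevin dynamics in [20] requires width $\tilde\Omega(n^2)$.

The Hessian estimate behind (1) was sharpened in [2], for a unit-norm output layer, and in [23], for a frozen one. Theorem 1 is a modest refinement in that line. The main contributions here are the additive bound and the lower bounds.

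For one hidden layer and random data, Oymak and Soltanolkotabi [15] need $md\gtrsim n^2$ with smooth activations. Song et al. [17] reach $md=\tilde\Omega(n^{3/2})$ in a different scaling, assuming $\|y\|\le1$ and a bound on the output weights along the trajectory.

The closest work is Razborov's [16]. For one hidden ReLU layer, spherical data and equal learning rates, he proves convergence at width $\tilde\Omega(n+(n/d)^4)$, which is nearly linear when $n\lesssim d^{4/3}$. He also uses the idea that the kernel should survive the deletion of many neurons. To our knowledge, neither (2) nor convergence at linear width in the present setting was known for deep networks, or for all polynomial sample sizes.

Several tools are borrowed. Hermite expansions and entrywise powers were used for this problem in [12, 15], and Schur's inequality for a single layer's kernel in [13]. The counting in Lemma 2 follows the small-ball method [8]. The path-length argument follows [14], and the chaining in Appendix C follows [18].

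## 2 Notation and standard facts

We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\|\cdot\|_{op}$ for the spectral norm, and $\circ$ for the entrywise product. The inputs $x_1,\dots,x_n\in\mathbb R^d$ satisfy $\|x_i\|\le1$, which absorbs the factor $1/\sqrt d$ of [9]. Their Gram matrix is $G$.

The network is that of [9], with all hidden widths equal to $m$:
$$h^{(0)}=x,\quad z^{(l)}=W^{(l)}h^{(l-1)},\quad h^{(l)}=\frac{\sigma_l(z^{(l)})}{\sqrt m},\quad \tilde f=v\cdot h^{(L)},\quad f=\sigma_{L+1}(\tilde f).$$
The parameters are $\mathbf W=(W^{(1)},\dots,W^{(L)},v)$, and $\mathbf W_0$ has independent $\mathcal N(0,1)$ entries. The rows of $W_0^{(1)}$ are $w_1,\dots,w_m$. A subscript $i$ means evaluation at $x_i$.

**Assumption 1.** Every $\sigma_l$ is twice differentiable, $|\sigma_l(0)|,|\sigma_l'|,|\sigma_l''|\le M$, and $|\sigma_{L+1}'|\ge\rho>0$.

**Assumption 2.** The $x_i$ are unit vectors, and $\kappa^{-1}I\preceq G^{\circ k}\preceq\kappa I$ for some integer $k\ge1$ and some $\kappa\geq 1$.

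**Assumption 3.** No hidden activation is constant, and $\sigma_1$ is non-affine with bounded derivatives of orders $1,\dots,k+1$.

Tanh, sigmoid, softplus and GELU are admissible hidden activations for every $k$. Constants $c,C>0$ may depend on $L,k,\kappa$ and the activations, but not on $n,d,m,R$.

*Remark.* Let the $x_i$ be independent and uniform on the sphere, with $n\le d^s$ for a fixed integer $s$. With probability tending to one as $d\to\infty$, $|G_{ij}|\le d^{-1/3}$ for all $i\ne j$. Gershgorin's theorem then gives Assumption 2 with $k=3s+3$ and $\kappa=2$.

**The tangent kernel.** Put $b^{(l)}=\partial\tilde f/\partial z^{(l)}$. Let $\Sigma^{(l)}$ and $\Pi^{(l)}$ be the Gram matrices of the vectors $h_i^{(l)}$ and $b_i^{(l)}$. Since $\nabla_{W^{(l)}}\tilde f=b^{(l)}(h^{(l-1)})^T$, the kernel $\tilde K$ of $\tilde f$ satisfies
$$\tilde K=\Sigma^{(L)}+\sum_{l=1}^L\Pi^{(l)}\circ\Sigma^{(l-1)},\qquad\lambda_{\min}(K)\ge\rho^2\lambda_{\min}(\tilde K).\tag{3}$$
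The inequality holds because $K$ is $\tilde K$ multiplied on both sides by $\operatorname{diag}(\sigma'_{L+1}(\tilde f_i))$. As in the proof in [9], we set $\lambda_0=\lambda_{\min}(\tilde K(\mathbf W_0))$.

**Standard inequalities.** Throughout, $\xi_1,\xi_2,\dots$ are independent random signs. Besides symmetrization, bounded differences and Gaussian concentration, we use the following.

- **(F1) Schur.** If $A,B\succeq0$, then $\lambda_{\min}(B)\operatorname{diag}A\preceq A\circ B\preceq\lambda_{\max}(B)\operatorname{diag}A$. In particular, Assumption 2 passes to every power $\ell\ge k$.
- **(F2) Hypercontractivity.** A vector-valued polynomial $\Psi$ of degree at most $\nu$ in Gaussian variables has $\mathbb E\|\Psi\|^4\le9^\nu(\mathbb E\|\Psi\|^2)^2$.
- **(F3) Contraction.** If the $\psi_i$ are 1-Lipschitz and vanish at 0, then $\mathbb E\sup_{t\in T}|\sum_i\xi_i\psi_i(t_i)|\le2\,\mathbb E\sup_{t\in T}|\sum_i\xi_it_i|$.
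- **(F4) Matrix concentration [19].** Let $A_r$ be independent symmetric $n\times n$ matrices with $\|A_r\|_{op}\le b$. If they are centered and $V=\|\sum\mathbb EA_r^2\|_{op}$, then $\mathbb E\|\sum A_r\|_{op}\le C(\sqrt{V\log2n}+b\log2n)$. If instead they are positive semidefinite and $\sum\mathbb EA_r\succeq\lambda I$, then $\sum A_r\succeq\lambda I/2$ with probability at least $1-ne^{-\lambda/(8b)}$.
- **(F5) Sign patterns [21, 22].** Any $N\ge n$ quadratic polynomials in $n$ variables have at most $(CN/n)^n$ sign patterns. For a class of sets of VC dimension $V\geq1$, the expected uniform deviation of frequencies in $m$ samples is at most $C\sqrt{V/m}$.

## 3 Singular points limit the radius of the PL\* ball

We begin with the obstructions, since they fix the targets for Section 4. The first is present for all data.

**Proposition 1 (A singular point within distance $2\sqrt m$).** *Let $n\ge2$. With probability at least $1-e^{-cm}$, the kernel $K$ is singular somewhere in $B(\mathbf W_0,2\sqrt m)$.*

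*Proof.* Choose a unit vector $e$ with $x_1-x_2\in\mathbb Re$. Replace $W_0^{(1)}$ by $W_0^{(1)}(I-ee^T)$ and $v_0$ by $0$. The squared distance moved is $\chi^2_{2m}$, hence at most $4m$ with the stated probability. At the new point, the gradients of $f$ in the hidden weights vanish and $h_1^{(L)}=h_2^{(L)}$. So $D\mathcal F$ has two equal rows. ∎

Thus $m\ge R^2/4$ is always needed. On some data the requirement is nearly $n$ times larger.

**Proposition 2 (The product $nR^2$ can be necessary).** *For infinitely many $n$ there are data and a network with $L=1$, satisfying Assumption 1 with $M=\rho=1$, such that the following holds. If $m\ge48n\log n$, then with probability $1-o(1)$ we have $\lambda_0\ge(\log n)^{-8}/6$, while for every $R>0$*
$$\min_{\mathbf W\in B(\mathbf W_0,R)}\lambda_{\min}(K(\mathbf W))\le n^{o(1)}\,\frac{m}{nR^2}.$$

In this example, keeping $\mu=\lambda_0/2$ forces $m\ge n^{1-o(1)}R^2$. An additive bound therefore cannot follow from Assumption 1 and the value of $\lambda_0$ alone. The proof is in Appendix B.

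## 4 Wide networks are PL\* in a ball of optimal radius

### 4.1 Two stability estimates

The first estimate concerns one input at a time. Its proof is in Appendix A.

**Lemma 1 (Stability of gradients).** *Let Assumption 1 hold and $m\ge C\log2n$. With probability at least $1-1/m$, the following hold for all $i,l$ and all $\mathbf W,\mathbf W'\in B(\mathbf W_0,\sqrt m)$, where $t=\|\mathbf W-\mathbf W_0\|/\sqrt m$.*

*(a) $\|\nabla\tilde f_i(\mathbf W)\|\le C$ and $\|\nabla\tilde f_i(\mathbf W)-\nabla\tilde f_i(\mathbf W')\|\le C\|\mathbf W-\mathbf W'\|$.*

*(b) $\|\nabla\tilde f_i(\mathbf W)-\nabla\tilde f_i(\mathbf W_0)\|\le Ct\sqrt{\log(nm)}$.*

*(c) If also $m\ge n$, the inputs are unit vectors, and no activation is constant, then $\|b_i^{(l)}(\mathbf W_0)\|\ge c$ and $\|b_i^{(l)}(\mathbf W)-b_i^{(l)}(\mathbf W_0)\|\le C\sqrt t$.*

*For (a) and (b), the constants depend only on $L$ and $M$.*

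The second estimate is the key step. Recall that $g_u(w)=\sum_iu_i\sigma_1(w\cdot x_i)$, and put $n_0=n$ and $n_1=\|G\|_{op}\log2n$.

**Lemma 2 (Every direction has many stable neurons).** *Under Assumptions 2 and 3 there are constants $\epsilon,\theta,p>0$ with the following property. Let $a\in\{0,1\}$ and $m\ge Cn_a$. With probability at least $1-e^{-cm}$, for every $u\in\mathbb R^n$ at least $pm$ indices $r$ satisfy*
$$\inf_{\|\delta\|\le\epsilon}\|\nabla^ag_u(w_r+\delta)\|^2\ge\theta\|u\|^2.$$

*Proof.* Let $w\sim\mathcal N(0,I_d)$ and $\Phi=\nabla^ag_u$.

**Step 1. Higher derivatives are controlled by low degrees.** Expand $\sigma_1=\sum_\ell\hat\sigma_\ell H_\ell$ in orthonormal Hermite polynomials. Put $e_\ell=\hat\sigma_\ell^2\,u^TG^{\circ\ell}u\ge0$. We have $H_\ell'=\sqrt\ell H_{\ell-1}$ and $\mathbb EH_\ell(w\cdot x_i)H_{\ell'}(w\cdot x_{i'})=\mathbf 1_{\ell=\ell'}G_{ii'}^\ell$. Hence
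$$\mathbb E\|\nabla^jg_u(w)\|^2=\sum_\ell(\ell)_j\,e_\ell,\qquad(\ell)_j=\ell(\ell-1)\cdots(\ell-j+1).\tag{4}$$

A non-affine Lipschitz function is not a polynomial, so we can fix $\nu\ge k$ with $\hat\sigma_\nu\ne0$. By (F1),
$$S(u):=\sum_{\ell=a}^\nu e_\ell\ge\hat\sigma_\nu^2\|u\|^2/\kappa.$$
By homogeneity it suffices to treat the ellipsoid $\mathcal E=\{u:S(u)=1\}$, on which $\|u\|\le C$.

Let $a\le j\le k+1$. The terms of (4) with $\ell\le\nu$ sum to at most $\nu^j$. By (F1), the others sum to at most $\kappa\|u\|^2\,\mathbb E\sigma_1^{(j)}(w\cdot x_1)^2$. Therefore
$$\mathbb E\|\nabla^jg_u(w)\|^2\le C\qquad(u\in\mathcal E,\ a\le j\le k+1).\tag{5}$$

**Step 2. A neuron contributes with constant probability.** Define $g_u^{\le}$ like $g_u$, with $\sigma_1$ truncated at degree $\nu$, and let $\Psi=\nabla^ag_u^\le$. Orthogonality gives $\mathbb E\langle\Phi,\Psi\rangle=\mathbb E\|\Psi\|^2\in[1,\nu]$. Split this expectation according to whether $\|\Phi\|\ge1/2$. Hölder's inequality, (F2) and (5) give
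$$\mathbb E\|\Psi\|^2\le\tfrac12(\mathbb E\|\Psi\|^2)^{1/2}+C\,\mathbb P(\|\Phi(w)\|\ge\tfrac12)^{1/4}.$$
So $\mathbb P(\|\Phi(w)\|\ge1/2)\ge3p$ for some constant $p>0$.

**Step 3. The contribution survives a displacement.** At every point of $\mathbb R^d$,
$$\|\nabla^k\Phi(w)\|^2=\Big\|\sum_iu_i\sigma_1^{(k+a)}(w\cdot x_i)\,x_i^{\otimes(k+a)}\Big\|^2\le C\|u\|^2,$$
because the Gram matrix of these tensors is $G^{\circ(k+a)}\preceq\kappa I$. For $\|\delta\|\le\epsilon\le1$, Taylor's formula gives
$$\|\Phi(w+\delta)-\Phi(w)\|^2\le\epsilon^2T_w(u),\qquad T_w(u):=C\Big(\|u\|^2+\sum_{j=1}^{k-1}\|\nabla^j\Phi(w)\|^2\Big).$$
It follows that
$$\inf_{\|\delta\|\le\epsilon}\|\Phi(w+\delta)\|^2\ge Q_w(u):=\tfrac12\|\Phi(w)\|^2-\epsilon^2T_w(u).\tag{6}$$
By (5), $\mathbb ET_w(u)\le C$ on $\mathcal E$. For a small enough constant $\epsilon$, Markov's inequality and Step 2 give
$$\mathbb P(Q_w(u)\ge1/16)\ge2p\qquad(u\in\mathcal E).\tag{7}$$

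**Step 4. All directions at once.** The displacement has now been eliminated, and $Q_w$ is a quadratic form in $u$. By (F5), the sets $\{w:Q_w(u)\ge1/16\}$, indexed by $u$, have VC dimension at most $Cn$. Their expected uniform deviation is at most $C\sqrt{n/m}$. We use this bound when $a=0$.

When $a=1$, choose coordinates in which $\mathcal E$ is the unit sphere. Let $A_w,A'_w\succeq0$ represent the two terms of $Q_w$. By (F1), $\|\nabla^jg_u\|^2\le C\|G\|_{op}\|u\|^2$ pointwise for $1\le j\le k$, so both matrices have spectral norm at most $C\|G\|_{op}$. By (5), both have expectation at most $CI$. Thus
$$\mathbb E(A_w-A_w')^2\preceq C\|G\|_{op}I.$$
Let $\psi$ be the ramp that equals 0 below $1/32$ and 1 above $1/16$. Symmetrization, (F3) and (F4) yield
$$\mathbb E\sup_{u\in\mathcal E}\Big|\frac1m\sum_r\psi(Q_{w_r}(u))-\mathbb E\psi(Q_w(u))\Big|\le\frac Cm\,\mathbb E\Big\|\sum_r\xi_r(A_{w_r}-A'_{w_r})\Big\|_{op}\le C\sqrt{\frac{n_1}m}.$$

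In both cases the expected deviation is at most $p/2$ when $m\ge Cn_a$. By bounded differences, the deviation is at most $p$ with probability $1-e^{-cm}$. Then (7) shows that each $u\in\mathcal E$ has at least $pm$ indices with $Q_{w_r}(u)\ge1/32$. Now use (6) and $\|u\|\le C$. ∎

### 4.2 The width bounds

We first treat arbitrary data.

**Theorem 1 (Arbitrary data).** *Let Assumption 1 hold and $m\ge C\log2n$. With probability at least $1-1/m$, for all $R>0$ and $\mu\in(0,\lambda_0\rho^2)$ such that*
$$m\ge C\,\frac{\lambda_0\,nR^2\log(nm)}{(\lambda_0-\mu\rho^{-2})^2},$$
*the square loss is $\mu$-PL\* in $B(\mathbf W_0,R)$ for all labels. Here $C$ depends only on $L$ and $M$.*

*Proof.* Lemma 1(a) bounds $\lambda_0$ by a constant, so the hypothesis implies $R\le\sqrt m$. By Lemma 1(b), the Jacobian of $(\tilde f_i)_{i\le n}$ changes within the ball by at most
$$CR\sqrt{\frac{n\log(nm)}m}\le\frac{\lambda_0-\mu\rho^{-2}}{2\sqrt{\lambda_0}}\le\sqrt{\lambda_0}-\frac{\sqrt\mu}\rho.$$
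Its $n$-th singular value therefore stays at least $\sqrt\mu/\rho$. Apply (3). ∎

The following is our main result.

**Theorem 2 (Additive width bound).** *Under Assumptions 1–3 there are constants $\mu,C>0$ such that, if*
$$m\ge C\,(n+R^2),$$
*then with probability at least $1-C/m$ we have $K\succeq\mu I$ throughout $B(\mathbf W_0,R)$. Hence the square loss is $\mu$-PL\* there for all labels. When $L=1$, the condition $m\ge C(\|G\|_{op}\log2n+R^2)$ also suffices.*

*Proof.* **Step 1. The first-layer features.** Apply Lemma 2 with $a=0$. At any point of the ball, write the rows of $W^{(1)}$ as $w_r+\delta_r$. At most $R^2/\epsilon^2\le pm/2$ of them have $\|\delta_r\|>\epsilon$. So for every $u$,
$$u^T\Sigma^{(1)}u=\frac1m\sum_rg_u(w_r+\delta_r)^2\ge\frac{p\theta}2\|u\|^2.$$
For $L=1$, (3) now gives the first claim.

**Step 2. Deep networks.** For $L\ge2$, keep only the term $l=2$ of (3). By (F1),
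$$\lambda_{\min}(\tilde K)\ge\lambda_{\min}(\Sigma^{(1)})\,\min_i\|b_i^{(2)}\|^2.$$
Since $R/\sqrt m$ is at most a small constant, Lemma 1(c) gives $\|b_i^{(2)}\|\ge c$ throughout the ball. The upper layers are controlled one input at a time, so they cost no factor of $n$.

**Step 3. The refinement for $L=1$.** Here
$$u^T\tilde Ku\ge\frac1m\sum_rv_r^2\|\nabla g_u(w_r+\delta_r)\|^2.$$
With probability $1-e^{-cm}$, at least $m/4$ neurons have $|v_{0,r}|\ge1$. Condition on $v_0$ and apply Lemma 2 with $a=1$ to these neurons. At most $(4+\epsilon^{-2})R^2\le pm/8$ neurons have $|v_r-v_{0,r}|>1/2$ or $\|\delta_r\|>\epsilon$. The remaining stable neurons give $u^T\tilde Ku\ge p\theta\|u\|^2/32$. ∎

*Remark (Optimality).* The diagonal of $K(\mathbf W_0)$ is typically bounded, so $\mu$ has the best possible order. For $m\ge Cn$, Theorem 2 and Proposition 1 place the largest admissible radius between $c\sqrt m$ and $2\sqrt m$.

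For $L=1$ and spherical data, $\|G\|_{op}\le C(1+n/d)$ with high probability [21]. The sufficient width is then $C((1+n/d)\log 2n+R^2)$, while $m\ge n/(d+1)$ and $m\ge R^2/4$ are necessary.

## 5 The additive bound gives convergence of gradient descent at linear width

The radius in the convergence theorem of [9] contains the Lipschitz constant of $\mathcal F$, which can be of order $\sqrt n$. We avoid this factor by bounding the path length through the decrease of $\sqrt{\mathcal L}$.

**Theorem 3 (Linear width).** *Let Assumptions 1–3 hold, let $\mu$ be as in Theorem 2, and fix $\alpha\in(0,1)$. If $m\ge C_\alpha n$, then with probability at least $1-\alpha$ the following holds for all labels with $\|y\|\le\sqrt n$. Gradient descent from $\mathbf W_0$ with any step size $0<\eta\le c_\alpha/n$ converges to a solution of $\mathcal F(\mathbf W)=y$, and*
$$\mathcal L(\mathbf W_t)\le(1-\eta\mu)^t\mathcal L(\mathbf W_0).$$

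*Proof.* Constants may depend on $\alpha$. Induction over the layers gives $\mathbb E\tilde f_i(\mathbf W_0)^2=\mathbb E\|h_i^{(L)}\|^2\le C$. So with probability $1-\alpha/2$ we have $r_0:=\|\mathcal F(\mathbf W_0)-y\|\le C\sqrt n$ for all admissible $y$.

Put $R=3r_0/\sqrt\mu\le C\sqrt n$. Outside a further event of probability $\alpha/2$, Theorem 2 and Lemma 1(a) apply in $B(\mathbf W_0,R)$. In that ball $D\mathcal F$ is bounded by $C\sqrt n$ and is $C\sqrt n$-Lipschitz.

Write $\mathcal L_t=\mathcal L(\mathbf W_t)$. Suppose that $\|\mathbf W_t-\mathbf W_0\|\le2R/3$ and $0<\mathcal L_t\le\mathcal L_0$. The next step has length at most $C\eta\sqrt n\,r_0\le R/3$, so it stays in the ball. For $\mathbf W$ on this step,
$$\|\nabla\mathcal L(\mathbf W)-\nabla\mathcal L(\mathbf W_t)\|\le C(n+\sqrt n\,r_0)\|\mathbf W-\mathbf W_t\|\le\eta^{-1}\|\mathbf W-\mathbf W_t\|.$$
Hence $\mathcal L_t-\mathcal L_{t+1}\ge\frac\eta2\|\nabla\mathcal L(\mathbf W_t)\|^2\ge\eta\mu\mathcal L_t$. It also follows that
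$$\sqrt{\mathcal L_t}-\sqrt{\mathcal L_{t+1}}\ge\frac{\eta\|\nabla\mathcal L(\mathbf W_t)\|^2}{4\sqrt{\mathcal L_t}}\ge\frac{\sqrt{2\mu}}4\|\mathbf W_{t+1}-\mathbf W_t\|.$$
Summing bounds the path length by $4\sqrt{\mathcal L_0/(2\mu)}=2R/3$. This closes the induction and shows that the iterates converge. ∎

For arbitrary data, the same argument with Theorem 1 gives convergence at width $\tilde O(n^2/\lambda_0^2)$.

Linear width is essentially the limit for any argument that needs $K\succ0$ on a ball containing a solution.

**Proposition 3 (No nearby solution below linear width).** *Let Assumption 1 hold, with $L=1$ and a linear output. Let the labels be independent random signs. If $m\log2m\le cn$, then with probability at least $0.9$ the ball $B(\mathbf W_0,2\sqrt m)$ contains no solution.*

By Proposition 1, every ball around $\mathbf W_0$ that reaches a solution then typically contains a singular point. The proof is in Appendix B.

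## 6 Extension to non-smooth activations

For random data, the higher derivatives in Assumption 3 are not needed. At a ReLU kink we define $K$ by assigning any derivative in $[0,1]$.

**Theorem 4 (Random data, including ReLU).** *Let the $x_i$ be independent and uniform on the sphere, with $n\le d^s$ for a fixed integer $s$. Let Assumption 1 hold, except that any hidden activation may be ReLU. Suppose that no activation is constant and that $\sigma_1$ is not affine. There are constants $\mu,C>0$ such that each of the following holds with probability $1-o(1)$ as $n\to\infty$.*

*(a) If $m\ge C(n+R^2\log^Cd)$, then $K\succeq\mu I$ throughout $B(\mathbf W_0,R)$.*

*(b) Suppose that all hidden activations are ReLU, the output is linear, $\|y\|\le\sqrt n$, and $m\ge n\log^Cd$. Then every trajectory of the Clarke gradient flow $\dot{\mathbf W}\in-\partial\mathcal L(\mathbf W)$ from $\mathbf W_0$ converges to a solution, with $\mathcal L(\mathbf W_t)\le e^{-2\mu t}\mathcal L(\mathbf W_0)$.*

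The proof, in Appendix C, treats the low-degree part of $\sigma_1$ as in Lemma 2. The randomness of the data controls the rest.

## 7 Concluding comments

**What determines the width.** Sample size and radius multiply in the worst case, and they add under Assumptions 2 and 3. The eigenvalue $\lambda_0$ does not distinguish these cases. The relevant question is whether each direction is supported by a constant fraction of the neurons or by a few rare ones.

**What remains open.** For deep networks and $R\ll\sqrt n$, the term $n$ in (2) may be improvable; [4] reaches about $\sqrt n$ at $R=0$. We have not optimized the dependence on $L$ or $k$. For ReLU we prove convergence only in continuous time. Finally, our lower bounds concern PL\* balls. They do not rule out convergence at smaller widths by another mechanism, which the experiments in [16] suggest.

## Appendix A. Proof of Lemma 1

Fix an input $x$ and put $\Lambda=\log(nm)$. Every event below fails with probability at most $C(nm)^{-3}+Ce^{-cm}$, so a union bound over inputs and layers gives the stated probability.

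Put $q^{(l)}=\partial\tilde f/\partial h^{(l)}$ and $b^{(L+1)}=1$. Then
$$q^{(L)}=v,\qquad q^{(l)}=(W^{(l+1)})^Tb^{(l+1)}\ \ (l<L),\qquad b^{(l)}=\sigma_l'(z^{(l)})\circ q^{(l)}/\sqrt m.$$

**Step 1. Recursions in the ball.** We may assume that $\|W_0^{(1)}x\|$, $\|v_0\|$ and $\|W_0^{(l)}\|_{op}$ for $l\ge2$ are at most $3\sqrt m$. In the ball, these quantities are at most $4\sqrt m$. By induction, $\|h^{(l)}\|,\|b^{(l)}\|\le C$ and $\|q^{(l)}\|\le C\sqrt m$.

Let $\Delta$ denote the difference between two points of the ball at distance $r$. Forward induction gives $\|\Delta z^{(l)}\|\le Cr$ and $\|\Delta h^{(l)}\|\le Cr/\sqrt m$. Going backward,
$$\|\Delta b^{(l)}\|\le C\|\Delta b^{(l+1)}\|+\frac{Cr+\|\Delta[\sigma_l'(z^{(l)})]\circ q^{(l)}\|}{\sqrt m},\tag{8}$$
where $q^{(l)}$ may be evaluated at either point. Using $\|q^{(l)}\|_\infty\le C\sqrt m$ proves (a).

**Step 2. The entries of $q^{(l)}$ at initialization.** For $l<L$, condition on the first $l$ layers and choose a unit vector $e$ with $h^{(l)}\in\mathbb Re$. The vector $b^{(l+1)}$ depends on $W_0^{(l+1)}$ only through $W_0^{(l+1)}e$. It is therefore independent of $W_0^{(l+1)}(I-ee^T)$. On an enlarged probability space,
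$$q^{(l)}=\|b^{(l+1)}\|(I-ee^T)\gamma+\langle W_0^{(l+1)}e,b^{(l+1)}\rangle e,$$
where $\gamma$ is standard Gaussian and independent of the first $l$ layers.

The inner product is linear in $v_0$. Given hidden weights satisfying Step 1, its variance is at most $C$. So we may assume
$$q^{(l)}=\|b^{(l+1)}\|\gamma+\beta e,\qquad|\beta|\le C\sqrt\Lambda.\tag{9}$$
This also holds for $l=L$, with $\gamma=v_0$ and $\beta=0$.

Thus $\|q^{(l)}\|_\infty\le C\sqrt\Lambda$, and (8) proves (b). If $m\ge n$, then also $\|q^{(l)}\|_4\le Cm^{1/4}$. The vector $\Delta[\sigma_l'(z^{(l)})]$ has bounded entries and Euclidean norm at most $Cr$, so its $\ell_4$ norm is at most $C\sqrt r$. Hölder's inequality in (8) gives $\|\Delta b^{(l)}\|\le C\sqrt t$.

**Step 3. The lower bound in (c).** Each $\sigma_l$ has an interval $I_l$ on which $|\sigma_l|,|\sigma_l'|\ge c$. Given $c\le\|h^{(l-1)}\|\le C$, the coordinates of $z^{(l)}$ independently fall in $I_l$ with probability at least $c$. Hence the set $U_l$ of these coordinates has size at least $cm$, and $\|h^{(l)}\|\ge c$. By induction this holds in every layer.

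Since $\gamma$ is independent of $U_l$, we may assume $\|\gamma_{U_l}\|\ge c\sqrt m$. Then (9) gives
$$\|b^{(l)}\|\ge c\|b^{(l+1)}\|-C\sqrt{\Lambda/m}.$$
Backward induction completes the proof. ∎

## Appendix B. Proofs of the lower bounds

**Proof of Proposition 2.** Let $d$ be large and even, and put $n=d^d$. Take a linear output and
$$x_t=d^{-3/2}t\quad(t\in\{1,\dots,d\}^d),\qquad\sigma_1(z)=d^{-4}\sin(d^2z).$$
Then
$$d^8\,\mathbb E\Sigma^{(1)}_{tt'}=\tfrac12\big(e^{-d\|t-t'\|^2/2}-e^{-d\|t+t'\|^2/2}\big).$$
Since $\sum_{z\in\mathbb Z^d\setminus\{0\}}e^{-d\|z\|^2/2}=o(1)$, this matrix is at least $I/3$. By (F4), $\lambda_0\ge d^{-8}/6$ with probability at least $1-ne^{-m/(24n)}\geq 1-1/n$. As $d\le\log n$, the first claim follows.

Take the unit vector $u_t=(-1)^{t_1+\dots+t_d}/\sqrt n$. With $\tau=\sqrt d\,w$,
$$g_u(w)=d^{-4}n^{-1/2}\operatorname{Im}\prod_{j=1}^dP(\tau_j),\qquad P(\omega)=\sum_{\ell=1}^d(-e^{i\omega})^\ell.$$
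Every partial sum of $P$ is bounded by $\bar P(\omega)=\min\{d,|\cos(\omega/2)|^{-1}\}$. Summation by parts gives $|P'|\le2d\bar P$.

The $\tau_j$ are independent and have uniformly bounded densities modulo $2\pi$, so $\mathbb E\bar P(\tau_j)\le C\log d$. Hence $Y_r=(g_u(w_r)^2+v_{0,r}^2\|\nabla g_u(w_r)\|^2)^{1/2}$ satisfies
$$\mathbb EY_r\le(C\log d)^dn^{-1/2}=n^{-1/2+o(1)}.$$
By Markov's inequality, $\sum_rY_r\le mn^{-1/2+o(1)}$ with probability $1-1/d$. Note that $u^TK(\mathbf W_0)u=\frac1m\sum_rY_r^2$.

Because $P(0)=0$ and $d\geq2$, both $g_u$ and $\nabla g_u$ vanish on $(2\pi/\sqrt d)\mathbb Z^d$. Every point is within distance $\pi$ of this lattice. Move onto it the $\lfloor R^2/\pi^2\rfloor$ neurons with largest $Y_r$, or all neurons if there are fewer. The resulting $\mathbf W$ lies in $B(\mathbf W_0,R)$. Every unmoved neuron has $Y_r\le\pi^2R^{-2}\sum_{r'}Y_{r'}$, so
$$u^TK(\mathbf W)u\le\frac{\pi^2}{mR^2}\Big(\sum_rY_r\Big)^2\le n^{o(1)}\frac m{nR^2}.\qquad∎$$

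**Proof of Proposition 3.** For each $r$ and each dyadic $t\in[1,4\sqrt m]$, let
$$Z_{r,t}=\sup_{\|\delta\|\le t}|g_y(w_r+\delta)-g_y(w_r)|.$$
By (F3), $\mathbb E_yZ_{r,t}\le2Mt\sqrt n$. Changing one label changes $Z_{r,t}$ by at most $2Mt$. So with probability $0.95$, $Z_{r,t}\le Ct\sqrt{n\log2m}$ for all $r,t$.

By Markov's inequality, with probability $0.95$ we also have $\sum_rg_y(w_r)^2\le Cmn$ and $\|v_0\|^2\le Cm$. Throughout the ball,
$$y\cdot\mathcal F(\mathbf W)\le\frac{\|v\|}{\sqrt m}\Big(\sum_rg_y(w_r+\delta_r)^2\Big)^{1/2}\le C\Big(n\log(2m)\sum_r(1+\|\delta_r\|^2)\Big)^{1/2}\le C\sqrt{mn\log2m}.$$
This is less than $n$, whereas a solution has $y\cdot\mathcal F=n$. ∎

## Appendix C. Proof of Theorem 4

We first prove the case $a=0$ of Lemma 2 for any non-affine Lipschitz $\sigma_1$, with $\epsilon=(\log d)^{-C}$ and probability $1-o(1)$.

It suffices to treat $m=\lceil Cn\rceil$. For larger $m$, split the neurons into blocks of that size. By Markov's inequality at least half the blocks succeed with probability $1-o(1)$, which changes $p$ by a constant factor.

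**Step 1. Removing the polynomial part.** Assumption 2 holds with probability $1-o(1)$ for $k=3s+3$ and $\kappa=2$. Put $J=4s+4$, and choose $\nu\ge2J^2$ with $\hat\sigma_\nu\ne0$. Let $\phi=\sigma_1-\sum_{\ell\le\nu}\hat\sigma_\ell H_\ell$, and write $g_u=g_u^\le+g_u^\phi$ accordingly. Set $\epsilon=(\log d)^{-\nu-3}$.

In the proof of Lemma 2, the case $j=0$ of (5) and Step 2 use no derivatives of $\sigma_1$. Steps 3 and 4 apply to
$$Q_w(u)=\tfrac12g_u(w)^2-\epsilon^2\nu\sum_{j=1}^\nu\|\nabla^jg_u^\le(w)\|^2.$$
Indeed, the Taylor expansion of $g_u^\le$ terminates, and (4) for $g_u^\le$ bounds the mean of the sum by $C$ on $\mathcal E$. So for every $u\in\mathcal E$, at least $pm$ neurons satisfy
$$\inf_{\|\delta\|\le\epsilon}|g_u(w_r)+g_u^\le(w_r+\delta)-g_u^\le(w_r)|\ge32^{-1/2}>1/6.$$

It remains to show that, in probability,
$$Z:=\sup_{\|u\|\le1}\frac1m\sum_r\sup_{\|\delta\|\le\epsilon}|g_u^\phi(w_r+\delta)-g_u^\phi(w_r)|\longrightarrow0.\tag{10}$$
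Given (10), only $o(m)$ neurons have a remainder larger than $1/10$, uniformly on $\mathcal E$.

With probability $1-o(1)$, all $|w_r\cdot x_i|\le\log d-1$. We may therefore replace $\phi$ in (10) by $\bar\phi$, obtained by clipping its argument to $[-\log d,\log d]$. Put $\zeta=C\epsilon\log^\nu d=C/\log^3d$, so that $\epsilon\operatorname{Lip}(\bar\phi)\le\zeta$. By duality, $Z^2=\sup_{F\in\mathcal C}\sum_iF(x_i)^2$, where $\mathcal C$ consists of the functions
$$F(x)=\frac1m\sum_r\pm\big[\bar\phi((w_r+\delta_r)\cdot x)-\bar\phi(w_r\cdot x)\big],\qquad\|\delta_r\|\le\epsilon.$$
On the sphere, each bracket is bounded by $\zeta$.

**Step 2. The population norm.** With probability $1-o(1)$, the following holds for all $r\ne r'$. Whenever $w,w'$ are within distance 1 of $w_r,w_{r'}$, their Gram matrix $d\,\Gamma$ satisfies $\|\Gamma-I\|_{op}\le d^{-1/3}$. Fix such weights.

For $x$ uniform on the sphere, $z=(w\cdot x,w'\cdot x)$ has density
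$$\frac{d-2}{2\pi d\sqrt{\det\Gamma}}\Big(1-\frac{z^T\Gamma^{-1}z}d\Big)_+^{(d-4)/2}\le Ce^{-\|z\|^2/4}.$$
On the square $\|z\|_\infty\le\log d$, its ratio to the standard Gaussian density is a bounded constant times $e^{\chi(z)}$, where
$$\chi(z)=\frac{\|z\|^2}2+\frac{d-4}2\log\Big(1-\frac{z^T\Gamma^{-1}z}d\Big)=O(d^{-1/4}).$$
Truncate the series of both the logarithm and the exponential at order $J$. This approximates the ratio on the square, within $O(d^{-s-1})$, by a polynomial of degree at most $2J^2\le\nu$ with bounded coefficients.

That polynomial is orthogonal to $\phi(z_1)\phi(z_2)$ under the Gaussian measure. All integrals outside the square are smaller than any power of $d$, since $\phi$ and $\bar\phi$ grow at most polynomially. Hence $|\mathbb E_x\bar\phi(w\cdot x)\bar\phi(w'\cdot x)|\le Cd^{-s-1}$. Expanding $F^2$ into diagonal and off-diagonal terms gives
$$n\sup_{F\in\mathcal C}\mathbb E_xF^2\le n\zeta^2/m+Cnd^{-s-1}\le\zeta^2+C/d.\tag{11}$$

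**Step 3. The empirical norm.** For any $N$ unit vectors $x_j'$, applying (F3) to each neuron gives
$$\mathbb E\sup_{F\in\mathcal C}\sum_j\xi_jF(x_j')\le2\zeta\sqrt N.$$
If these vectors are shattered with margin $t$, the left side is at least $tN$. So the fat-shattering dimension satisfies $\operatorname{fat}_t(\mathcal C)\le4\zeta^2/t^2$.

By [1, Lemma 3.5], for $t\le\zeta$, a class bounded by $\zeta$ has a $t$-net in the maximum norm on any $n$ points with log-cardinality at most $C(1+\operatorname{fat}_{t/4})\log^2(2n\zeta/t)$. For $\zeta/n\le t\le\zeta$, this is at most $C(\zeta/t)^2\log^2(2n)$.

Given the data, the process $\sum_i\xi_iF(x_i)^2$ has subgaussian increments in the metric $2Z\max_i|F(x_i)-F'(x_i)|$. Apply Dudley's chaining bound down to scale $\zeta/n$, where the remaining error is at most $2Z\zeta/\sqrt n$. This gives
$$\mathbb E_\xi\sup_{F\in\mathcal C}\sum_i\xi_iF(x_i)^2\le CZ\zeta\log^2(2n).$$
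By symmetrization and (11),
$$\mathbb EZ^2\le\zeta^2+C/d+C\zeta\log^2(2n)\,(\mathbb EZ^2)^{1/2}.$$
Since $\zeta\log^2(2n)\to0$, this proves (10).

**Step 4. Proof of (a).** Return to general $m$. Step 1 of the proof of Theorem 2 now gives $\Sigma^{(1)}\succeq cI$ in the ball.

The proof of Lemma 1(c) used second derivatives only to estimate $\Delta[\sigma_l'(z^{(l)})]$. For a ReLU layer and any fixed $\tau>0$,
$$\|\Delta[\sigma_l'(z^{(l)})]\|_4^4\le\#\{r:|z_r^{(l)}(\mathbf W_0)|\le\tau\}+\frac{\|\Delta z^{(l)}\|^2}{\tau^2}\le Cm\Big(\tau+\frac{R^2}{m\tau^2}\Big).$$
The last bound holds with probability $1-e^{-c\tau m}$, because $\|h^{(l-1)}(\mathbf W_0)\|\ge c$. Choose $\tau$, and then the bound on $R^2/m$, to be small constants. Then (8) gives, throughout the ball,
$$\|b_i^{(l)}(\mathbf W)-b_i^{(l)}(\mathbf W_0)\|\le\tfrac12\|b_i^{(l)}(\mathbf W_0)\|.\tag{12}$$
Step 2 of the proof of Theorem 2 finishes (a).

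**Step 5. Proof of (b).** The network is piecewise polynomial in $\mathbf W$, and backpropagation gives its gradient off a null set. Every Clarke subgradient is a convex combination of limits of these gradients.

In the interior of the ball, the $W^{(2)}$ block of a subgradient is therefore
$$\sum_i(f_i-y_i)\,\bar b_i(h_i^{(1)})^T,$$
where each $\bar b_i$ satisfies the convex constraint (12). For $L=1$, use the $v$ block with $\bar b_i=1$. By (F1), every subgradient has squared norm at least $2\mu\mathcal L$.

A locally Lipschitz semialgebraic function satisfies $\frac{d}{dt}\mathcal L=-\|\dot{\mathbf W}\|^2$ for almost every $t$ along its Clarke gradient flow [5]. This gives the stated decay inside the ball, and bounds the path length there by $\sqrt{2\mathcal L(\mathbf W_0)/\mu}$. By Markov's inequality, this length is less than $R=C\sqrt{n\log d}$ with probability $1-o(1)$. Part (a) applies at this radius after enlarging the exponent in the width. The trajectory never leaves the ball, and it converges because it has finite length. ∎
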